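# A Matrix Balance Equation for the Full Bandwidth Matrix, and the Price of a Continuous Bandwidth Choice

Claude

*Autonomous unpublished manuscript*

## Introduction

A full bandwidth matrix has $d(d+1)/2$ free entries, and the mean integrated square error (MISE) is an awkward function of them. Even for $d=1$ it can have several local minima (Marron and Wand (1992)). Horová et al. (2011), continuing Horová and Zelinka (2007), replace minimization by an equation that sets the variance equal to $4/d$ times the squared bias; see also Horová et al. (2013). One equation fixes only the size of the matrix. They take its shape from the sample covariance, which can be very inefficient (Wand and Jones (1993)). Here we supply the missing equations and determine how good balancing is.

We use the normal kernel in dimension $d\ge2$ and estimate the derivative of order $\nu\ge0$, which is assumed square integrable. Put $m=d+2\nu$. We introduce a matrix equation whose trace is the balance relation, and prove the following.

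- It has exactly one root. The root is continuous in the density, and an explicit iteration converges to it from every starting matrix (Theorems 1 and 6).
- The MISE at the root is within the factor $m+4$ of the infimum over all bandwidth matrices, up to an explicit correction that tends to zero and does not depend on the density. This factor is sharp. With two more square integrable derivatives the ratio tends to 1 (Theorems 2–4).
- Every rule that is continuous in the density has worst-case asymptotic factor at least $d$, and a rescaled balance equation has factor at most $m+2/m$. For $\nu=0$ the price of continuity therefore lies between $d$ and $d+2/d$ (Theorem 4).
- A data-driven version has a unique root for every sample. Almost surely, its integrated square error has asymptotic factor at most $m+4$, and factor 1 given two more square integrable derivatives. No moments, boundedness or pre-transformation are needed (Theorem 5).

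The selectors of Duong and Hazelton (2005) and Chacón and Duong (2013) are analysed under smoothness assumptions. For $\nu=0$ and under boundedness assumptions, Stone (1984) obtains the factor 1 over diagonal matrices, and Varet et al. (2019) obtain the leading factor $1+\varepsilon$ over a finite grid of full matrices. These factors are smaller than $m+4$, but they require the global minimizer of a non-convex criterion. To our knowledge, no full bandwidth matrix defined by a convex problem was known to be within a fixed factor of the optimum for all square integrable densities.

Several ideas are borrowed. Our equation resembles an M-estimating equation for scatter (Maronna (1976)), applied to the spectrum of the density. The geodesic convexity of such problems is known (Wiesel (2012), Dümbgen and Tyler (2016)). Isotropy conditions are used for related problems by Hardt and Moitra (2013) and Gao et al. (2025). Ellis (1991) found topological obstructions to continuity in plane fitting. Our pilot combines frequency-domain bandwidth selection (Chiu (1991)) with blockwise shrinkage (see Rigollet (2006)).

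## Multivariate kernel density estimation

### Density derivative estimation

Let $X_1,X_2,\ldots$ be independent with density $f$ on $\mathbf R^d$, and let $\Phi_H$ be the $N(0,H)$ density. We estimate $D^{\otimes\nu}f$, the vector of partial derivatives of order $\nu$, by differentiating

$$\hat f(x,H)=\frac1n\sum_{i=1}^n\Phi_H(x-X_i).$$

The notation is as follows.

- $\mathcal P$ is the set of symmetric positive definite $d\times d$ matrices, and infima are over $\mathcal P$. The determinant is $|H|$ and the operator norm is $\|H\|$. For $H,G\in\mathcal P$ put $H_G=H^{1/2}GH^{1/2}$.
- $\mathcal F_\nu$ is the set of densities whose weak derivatives of order $\nu$ are square integrable. It carries the complete metric $\|f-g\|_1+\|D^{\otimes\nu}(f-g)\|_2$.
- $\varphi$ is the characteristic function of $f$, and $\varphi_n$ is the empirical one. Since $|\varphi|\le1$, we have $\mathcal F_{\nu+1}\subset\mathcal F_\nu$.
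- $d\rho=(2\pi)^{-d}\|\xi\|^{2\nu}d\xi$ and $d\mu_f=|\varphi|^2d\rho$. The norm of $L^2(\rho)$ is $\|\cdot\|_\rho$.
- $k_H(\xi)=e^{-\xi^TH\xi/2}$, $\psi(t)=(1-e^{-t/2})^2$ and $a_n=n^{-2/(m+4)}$.
- $c$ and $C$ are positive constants depending at most on $d$, $\nu$ and a fixed density.

By Plancherel's theorem, $\mathrm{ISE}(H)=\|k_H\varphi_n-\varphi\|_\rho^2$. With $\mu=\mu_f$ put

$$V(H)=\frac1n\int k_H^2\,d\rho,\qquad B(H)=\int\psi(\xi^TH\xi)\,d\mu,\qquad R=V+B.$$

Here $B$ is the exact integrated square bias and $V$ is the usual leading variance term. We have $\mathrm{MISE}(H)=R(H)-n^{-1}\int k_H^2\,d\mu$. A change of variables gives

$$V(aH)=a^{-m/2}V(H),\qquad V(H)\asymp n^{-1}|H|^{-1/2}\|H^{-1}\|^\nu\ge n^{-1}\|H\|^{-m/2}.\tag{1}$$

Since $\sqrt\psi$ is increasing and concave and vanishes at zero,

$$\min(1,q^2)\,\psi(t)\le\psi(tq)\le\max(1,q^2)\,\psi(t).\tag{2}$$

**Lemma 1.** Let $f\in\mathcal F_\nu$ and $\varepsilon_n=3n^{-m/(m+4)}$. For all $H\in\mathcal P$,

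$$(1-\varepsilon_n)R(H)\le\mathrm{MISE}(H)\le R(H),\tag{3}$$

$$B(H)\ge\int_{\|\xi\|\le1}\psi(\xi^TH\xi)\,d\mu_f\ge c\min(1,\|H\|^2),\qquad R(H)\ge ca_n^2.\tag{4}$$

Moreover, $\inf R\to0$ as $n\to\infty$.

*Proof.* Put $t=\xi^TH\xi$ and $t_0=2(n\varepsilon_n)^{-1/2}$. Where $t\ge t_0$ we have $k_H^2/n\le\varepsilon_n\psi(t)$. Under the probability measure proportional to $k_H^2d\rho$, the variable $t$ has the gamma distribution with shape $m/2$. So the set $\{t<t_0\}$ contributes at most $Vt_0^{m/2}/\Gamma(m/2+1)$ to $n^{-1}\int k_H^2d\mu_f$. This is at most $\varepsilon_nV$, because $2^{m/2}\le3\Gamma(m/2+1)$. Hence (3) holds.

Let $u$ be a leading unit eigenvector of $H$. By (2), the integral in (4) is at least $\min(1,\|H\|^2)\int_{\|\xi\|\le1}\psi((u^T\xi)^2)d\mu_f$. The last integral is positive and continuous in $u$. Together with (1), this gives (4). Finally, $R(n^{-1/m}I)\to0$ by dominated convergence. ∎

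## Choice of the bandwidth matrix

### The matrix balance equation

Call a finite measure $\mu$ on $\mathbf R^d\setminus\{0\}$ *admissible* if it is not carried by a hyperplane through the origin. Every $\mu_f$ is admissible. We define $B$ and $R$ as above for any admissible $\mu$.

We resolve the bias by direction:

$$M(H)=\int\psi(\xi^TH\xi)\,\theta\theta^T\,d\mu(\xi),\qquad\theta=\frac{H^{1/2}\xi}{\|H^{1/2}\xi\|}.$$

For the variance, let $z$ be a random vector with density proportional to $\|H^{-1/2}z\|^{2\nu}e^{-\|z\|^2}$, and put

$$N(H)=I+2\nu\,E\,\omega\omega^T,\qquad\omega=\frac{H^{-1/2}z}{\|H^{-1/2}z\|}.$$

Thus $N=I$ for $\nu=0$, and $N=I+2H^{-1}/\operatorname{tr}H^{-1}$ for $\nu=1$. Both $M$ and $N$ are positive definite and continuous in $H$. Also $\operatorname{tr}M=B$, $\operatorname{tr}N=m$ and $I\le N\le(1+2\nu)I$.

The *matrix balance equation* is

$$M(H)=\tfrac14V(H)\,N(H).\tag{5}$$

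Its trace is $V=(4/m)B$, the relation of Horová et al. (2011) with the exact bias.

**Theorem 1.** For every admissible $\mu$ and every $n$, equation (5) has exactly one root in $\mathcal P$. For $\mu=\mu_f$ the root $H_B$ is continuous in $f\in\mathcal F_\nu$. For $\nu=0$, a nonsingular affine map $x\mapsto Ax+b$ changes it to $AH_BA^T$.

*Proof.* Put $\Psi(t)=\int_0^t\psi(s)\,ds/s$ and

$$F(H)=\int\{\Psi(\xi^TH\xi)-\Psi(\|\xi\|^2)\}\,d\mu+\tfrac12V(H).$$

The integrand is bounded in absolute value by $\|\log H\|$. The definitions give

$$\xi^TH_G\,\xi=(\xi^TH\xi)(\theta^TG\theta),\qquad V(H_G)=V(H)\,|G|^{-1/2}E(\omega^TG^{-1}\omega)^\nu.\tag{6}$$

Any two matrices in $\mathcal P$ are joined by a *geodesic* $H(s)=H^{1/2}e^{sS}H^{1/2}$ with $S$ symmetric. By (6), at $s=0$,

$$\frac{d}{ds}V=-\tfrac12V\operatorname{tr}(SN),\qquad\frac d{ds}F=\operatorname{tr}\{S(M-\tfrac14VN)\}.\tag{7}$$

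So the roots of (5) are the critical points of $F$.

*Convexity.* By (6), $V(H(s))$ is a positive combination of exponentials in $s$, so it is convex. The function $y\mapsto\Psi(e^y)$ is strictly increasing and strictly convex. The function $s\mapsto\log\xi^TH(s)\xi$ is either strictly convex or linear, and it is constant only if $SH^{1/2}\xi=0$. By admissibility, $F$ is strictly convex along every geodesic with $S\ne0$. It therefore has at most one critical point.

*Existence.* Consider $F(e^{sS})$ with $\|S\|=1$. Let $\lambda(\xi)$ be the largest eigenvalue of $S$ whose eigenspace is not orthogonal to $\xi$. As $s\to\infty$, the slope of the integral term tends to $\int\max(\lambda(\xi),0)\,d\mu$ by dominated convergence. This limit is positive if $S$ has a positive eigenvalue. The limiting slope of the positive convex function $V(e^{sS})$ is nonnegative, and by (6) it is infinite if $S\le0$.

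Thus the slope of $F$ is eventually positive on every ray. By convexity and compactness of $\{\|S\|=1\}$, it is bounded away from zero beyond a common value of $s$. Hence $F$ has compact sublevel sets, and it has a minimizer.

*Continuity.* We use the following standard fact. If geodesically convex functions converge locally uniformly to a continuous function with a unique minimizer $H$, then their minimizers converge to $H$. Indeed, for each $\eta>0$ they are eventually larger on $\{H_G:\|\log G\|=\eta\}$ than at $H$, and by convexity also outside this set. Convergence in $\mathcal F_\nu$ gives convergence of $\mu_f$ in total variation, and so locally uniform convergence of $F$.

Finally, for $\nu=0$ the function $F$ of the transformed density, evaluated at $AHA^T$, equals $F(H)/|\det A|$ plus a constant. ∎

Remark. When $\int_0^1B(sH)\,ds/s$ is finite, it equals the first term of $F$ up to a constant. So integrating the exact bias over all smaller scales makes the problem convex. For $\nu=0$ and elliptically symmetric $f$, equivariance shows that $H_B$ is proportional to the scatter matrix, which is the shape used by Horová et al. (2011).

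### Efficiency of the root

The main step shows that a balanced shape has, up to the factor $m$, the least bias among all matrices of no larger variance.

**Lemma 2.** Let $\mu$ be admissible, $b>0$ and $0\le\varepsilon\le1/5$. Suppose that

$$(1-\varepsilon)\,b\,N(H)\le M(H)\le(1+\varepsilon)\,b\,N(H).\tag{8}$$

Then $V(H')\le V(H)$ implies $B(H')\ge(1-\varepsilon)b$.

*Proof.* Write $H'=H_G$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G$, with orthonormal eigenvectors $u_j$. The weights $w_j=u_j^TN(H)u_j$ are at least 1 and have sum $m$. By convexity of $V$ and (7), the hypothesis gives $\sum w_j\log\lambda_j\ge0$. In particular $\lambda_1\ge1$.

Choose $\eta\in(0,1]$ with $2\eta\lambda_1=1+\eta^2$. Then $\eta\le1/\lambda_1$. Apply the arithmetic–geometric mean inequality with the weights $w_1-1,w_2,\ldots,w_d$, whose sum is $m-1\ge1$:

$$\operatorname{tr}(GN)-\lambda_1\ge(m-1)\lambda_1^{-1/(m-1)}\ge(m-1)\eta.$$

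For $0<q\le\lambda_1$ we have $2\eta q-\eta^2\le\min(1,q^2)$. Take $q=\theta^TG\theta$ and use (2), (6) and (8):

$$\begin{aligned}B(H')&\ge2\eta\operatorname{tr}(GM)-\eta^2\operatorname{tr}M\\&\ge b\left[(1-\varepsilon)\{1+(2m-1)\eta^2\}-(1+\varepsilon)m\eta^2\right]\\&=b\left[1-\varepsilon+\eta^2\{m-1-\varepsilon(3m-1)\}\right].\end{aligned}$$

The last expression in braces is nonnegative for $m\ge2$ and $\varepsilon\le1/5$. ∎

**Theorem 2.** Let $\mu$ be admissible, and let $H$ satisfy (8) with $b=V(H)/4$ and $0\le\varepsilon\le1/5$. Then

$$R(H)\le\frac{1+\varepsilon}{1-\varepsilon}\,(m+4)\inf R.$$

In particular, for every $f\in\mathcal F_\nu$ and every $n$,

$$\left(1-3n^{-m/(m+4)}\right)\mathrm{MISE}(H_B)\le(d+2\nu+4)\inf_{H\in\mathcal P}\mathrm{MISE}(H).$$

*Proof.* By Lemma 2, every $H'$ has either $V(H')>V(H)$ or $B(H')\ge(1-\varepsilon)V(H)/4$. Hence $\inf R\ge(1-\varepsilon)V(H)/4$. Taking traces in (8) gives $R(H)\le(1+\varepsilon)(m+4)V(H)/4$. The second assertion follows from the case $\varepsilon=0$ and (3). ∎

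For smooth densities nothing is lost asymptotically. If $f\in\mathcal F_{\nu+2}$, put

$$\mathrm{AMISE}(H)=V(H)+\tfrac14\int(\xi^TH\xi)^2d\mu_f.$$

**Theorem 3.** Let $f\in\mathcal F_{\nu+2}$. Let $\mu_n$ be admissible measures with $\int\|\xi\|^4d|\mu_n-\mu_f|\to0$, for instance $\mu_n=\mu_f$, and let $H_n$ be the root of (5) for $\mu_n$. Then AMISE has a unique minimizer, and

$$H_nH_{AMISE}^{-1}\to I,\qquad\frac{\mathrm{MISE}(H_n)}{\inf\mathrm{MISE}}\to1.$$

*Proof.* By (1), $\mathcal A(A)=a_n^{-2}\mathrm{AMISE}(a_nA)$ does not depend on $n$. It has compact sublevel sets, and it is strictly geodesically convex by the argument of Theorem 1. Let $A_f$ be its minimizer, so that $H_{AMISE}=a_nA_f$.

The matrix $H_n/a_n$ minimizes

$$a_n^{-2}\left\{\int\Psi(a_n\xi^TA\xi)\,d\mu_n+\tfrac12V(a_nA)\right\}.$$

We have $\Psi(t)\le t^2/8$, with asymptotic equality at zero. So this function tends to $\mathcal A/2$ locally uniformly, and therefore $H_n/a_n\to A_f$.

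Likewise, with $R$ computed from $\mu_f$, we have $a_n^{-2}R(a_nA)\to\mathcal A(A)$ locally uniformly. By (1) and (4), the matrices $A$ with $R(a_nA)\le Ca_n^2$ lie in a fixed compact subset of $\mathcal P$ for large $n$. Hence $R(H_n)$ and $\inf R$ are both asymptotic to $a_n^2\mathcal A(A_f)$. Now apply (3). ∎

### Limits of a continuous choice

A *continuous rule* is a sequence of continuous maps $H_n:\mathcal F_\nu\to\mathcal P$. Such a rule may use complete knowledge of $f$; it is a target for estimation and not a statistic. Its *factor* at $f$ is

$$L(f)=\limsup_{n\to\infty}\frac{\mathrm{MISE}(H_n(f))}{\inf\mathrm{MISE}}.$$

**Theorem 4.**

(a) Every continuous rule has $L(f)\ge d$ on a dense $G_\delta$ subset of $\mathcal F_\nu$.

(b) The root of $M(H)=\frac m2V(H)N(H)$ is a continuous rule with $L(f)\le m+2/m$ for all $f\in\mathcal F_\nu$.

(c) The rule $H_B$ has $L(f)=m+4$ on a dense $G_\delta$ subset of $\mathcal F_\nu$.

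**Corollary.** For $\nu=0$ and $d\ge2$, the infimum of $\sup_{f\in\mathcal F_0}L(f)$ over all continuous rules lies in $[d,\ d+2/d]$.

*Proof of (b).* This equation is (5) for the measure $\mu_f/(2m)$, so its root $H$ is unique and continuous in $f$. Write $V=V(H)$. Then $R(H)=(1+m^2/2)V$.

Let $V(H')=xV$. If $x\le1$, Lemma 2 gives $R(H')\ge mV/2$. If $x>1$, apply Lemma 2 to $x^{2/m}H'$ and use (2). This gives

$$R(H')\ge xV+x^{-4/m}\,\frac{mV}2\ge\frac{mV}2+(x-2\log x)V\ge\frac{mV}2.$$

Hence $R(H)\le(m+2/m)\inf R$, and (3) completes the proof. ∎

*Proof of (a) and (c).* Put $L_n(f)=R(H_n(f))/\inf R$. By (3), $L=\limsup L_n$. For each $H$ the quantity $\sqrt{R(H)}$ is 1-Lipschitz in $f$, so $L_n$ is continuous.

Densities with compactly supported characteristic function are dense in $\mathcal F_\nu$, as convolution with Fejér kernels shows. Fix such a density $g$. By Baire's theorem it suffices to find $f_n\to g$ with $\limsup L_n(f_n)\ge\ell$, where $\ell=d$ in (a) and $\ell=m+4$ in (c). Indeed, the open sets $\bigcup_{n\ge j}\{L_n>\ell-1/j\}$ are then dense. The upper bound in (c) is Theorem 2.

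*A family of densities.* Put $\tau=n^{1/(m+7/4)}$ and $\beta=\tau^{-2}$. For a probability vector $p=(p_1,\ldots,p_d)$ define

$$f_p(x)=g(x)\Big\{1+\frac{\tau^{-\nu}}{\|g\|_2}\sum_{j=1}^d(2\beta p_j)^{1/2}\cos\tau x_j\Big\}.$$

For large $n$ this is a density. It is continuous in $p$ and tends to $g$ uniformly in $p$. Further, $\mu_{f_p}=\mu_g+\sum_j\mu_j$, where $\mu_j$ has mass $\beta p_j(1+o(1))$ and is supported within a bounded distance of $\pm\tau e_j$. Here $e_j$ are the coordinate vectors.

Take the diagonal matrix with $j$-th entry $\tau^{-1-1/(4m)}$ and all other entries $\tau^{-2-1/(4m)}$. By (1) it has $V=O(\tau^{-17/8})=o(\beta)$. The measure $\mu_g$ and the $\mu_i$ with $i\ne j$ contribute $o(\beta)$ to its bias. Hence, for $f_p$,

$$\inf R\le\beta\{\min_jp_j+o(1)\}.\tag{9}$$

Now let $p$ and $H$ depend on $n$, with $R(H)=O(\beta)$, and put $t_j=\tau^2H_{jj}$. By (4) applied to $g$, we have $\|H\|\to0$. By (1), $(\tau^2\|H\|)^{m/2}\ge c\tau^{1/4}$. Therefore

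$$\max_jt_j\to\infty,\qquad H^{1/2}\xi=\pm\tau H^{1/2}e_j+o(1)\ \text{ on the support of }\mu_j.\tag{10}$$

*Part (a).* Put $u_j(p)=\psi(\tau^2H_n(f_p)_{jj})$, and let $\Pi$ be the Euclidean projection onto the probability simplex. By Brouwer's theorem, $p\mapsto\Pi(p+u(p))$ has a fixed point. At that point $u(p)^T(p'-p)\le0$ for all probability vectors $p'$, so

$$\sum_jp_ju_j(p)=\max_ju_j(p).$$

Let $f_n$ be the corresponding density. If $L_n(f_n)$ is unbounded, we are done. Otherwise (9) shows that (10) applies, and

$$R(H_n(f_n))\ge\beta\Big\{\sum_jp_ju_j(p)-o(1)\Big\}=\beta\{1-o(1)\}.$$

Since $\min p_j\le1/d$, the claim follows from (9).

*Part (c).* Take $p$ proportional to $(1,1+2\nu,\ldots,1+2\nu)$, and let $H$ be the root of (5) for $f_p$. Theorem 2 and (9) show that (10) applies. Since $R(H)=(m+4)V(H)/4$, it suffices to prove along a subsequence that

$$V(H)/4\ge\beta p_1\{1-o(1)\}.\tag{11}$$

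Choose a subsequence on which each $t_j$ is bounded or tends to infinity. Put $\theta_j=H^{1/2}e_j/\sqrt{H_{jj}}$. If $t_j\to\infty$, then (5) and (10) give

$$\tfrac14V\,\theta_j^TN\theta_j=\theta_j^TM\theta_j\ge\beta p_j\{1-o(1)\}.$$

If this happens for some $j\ge2$, then (11) follows from $N\le(1+2\nu)I$.

Otherwise $t_1\to\infty$ while $t_2$ is bounded, and it suffices to show that $\theta_1^TN\theta_1\to1$. This is trivial for $\nu=0$. For $\nu\ge1$,

$$E(\theta_1^T\omega)^2=\frac{\int z_1^2\|H^{-1/2}z\|^{2\nu-2}e^{-\|z\|^2}dz}{H_{11}\int\|H^{-1/2}z\|^{2\nu}e^{-\|z\|^2}dz}\le\frac C{H_{11}\|H^{-1}\|}\le\frac{Ct_2}{t_1}\to0.\qquad∎$$

## Data-driven choice

We need a positive estimate of $\mu_f$ that serves all bandwidth matrices at once. By (2), the bias weight changes slowly along rays, however anisotropic $H$ is. We therefore shrink the empirical spectrum on long thin radial cells.

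For $n\ge3$ put

$$\delta=1/\log n,\qquad T=\delta^{-(d+7)},\qquad T_j=T(1+\delta)^j,\qquad Q_0=[-T,T]^d.$$

For each $j\ge0$ with $T_j<n^2$, cut the faces of $[-1,1]^d$ into equal $(d-1)$-dimensional cubes of side $2/\lceil T_j/\delta\rceil$. Each such cube $J$ gives a *cell*

$$Q=\{su:\ T_j<s\le T_{j+1},\ u\in J\}.$$

Fix a point $\xi_Q$ in each cell, and put

$$\sigma_Q=\frac{\rho(Q)}n,\qquad w_Q=\max\Big\{\int_Q|\varphi_n|^2d\rho-(1+2\delta)\sigma_Q,\ 0\Big\}.$$

Let $\hat\mu$ consist of $|\varphi_n|^2d\rho$ on $Q_0$ and the masses $w_Q$ at the points $\xi_Q$. This measure is admissible for every sample. So (5) has a unique root $\hat H$ for $\hat\mu$. We write $\hat R$ for the corresponding function $R$.

**Theorem 5.** For every $f\in\mathcal F_\nu$, almost surely,

$$\limsup_{n\to\infty}\frac{\mathrm{ISE}(\hat H)}{\inf_{H\in\mathcal P}\mathrm{ISE}(H)}\le d+2\nu+4.$$

If $f\in\mathcal F_{\nu+2}$, then almost surely this ratio tends to 1 and $\hat HH_{AMISE}^{-1}\to I$.

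For large $n$ there are at most $n^{2d}$ cells. Each has volume at least $\delta^dT_j\ge\delta^{-7}$. Any two points of one cell satisfy

$$\xi'=r\xi+\zeta\quad\text{with }|r-1|\le\delta,\ \|\zeta\|\le4\sqrt d\,\delta.\tag{12}$$

In particular $\|\xi'\|\asymp\|\xi\|$. Put

$$Z_Q^2=\int_Q|\varphi_n-\varphi|^2d\rho,\qquad U_Q=\operatorname{Re}\int_Q\bar\varphi\,(\varphi_n-\varphi)\,d\rho,$$

and define $Z_0$ in the same way on $Q_0$. In this section $\mu=\mu_f$.

**Lemma 3.** Almost surely, for all large $n$, we have $Z_0^2\le CT^m(\log n)/n$ and, for all cells,

$$|Z_Q^2-\sigma_Q|\le\delta\sigma_Q,\qquad|U_Q|\le\delta\sqrt{\mu(Q)\sigma_Q}.\tag{13}$$

*Proof.* We use Talagrand's inequality in the following form (Bousquet (2002), Klein and Rio (2005)). Let $Y_i$ be i.i.d. centred elements of a separable real Hilbert space. Suppose that $\|Y_i\|\le b$ and $E\langle h,Y_i\rangle^2\le v$ for all unit vectors $h$. Put $Z=\|n^{-1}\sum_{i\le n}Y_i\|$. There is an absolute constant $C$ such that, for each $x>0$, with probability at least $1-2e^{-x}$,

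$$|Z-EZ|\le C\Big\{\sqrt{x(v+bEZ)/n}+bx/n\Big\}.$$

Take $Y_i(\xi)=e^{\mathrm i\xi^TX_i}-\varphi(\xi)$ in $L^2(Q,\rho)$, with $b=2\rho(Q)^{1/2}$. For a unit vector $h$ put $\tilde h(y)=\int_Q\bar h(\xi)e^{\mathrm i\xi^Ty}d\rho$. Then $\|\tilde h\|_\infty^2\le\rho(Q)$, and Plancherel's theorem gives $\|\tilde h\|_2^2\le C\rho(Q)/\mathrm{vol}(Q)$. Since

$$\int|\tilde h|^2f\le\|\tilde h\|_\infty\|\tilde h\|_2\|f\|_2,$$

we may take $v=C\delta^{7/2}\rho(Q)$. Also $EZ_Q^2=\sigma_Q\{1-\mu(Q)/\rho(Q)\}$, where

$$\mu(Q)/\rho(Q)\le C\|f\|_2^2/\mathrm{vol}(Q)\le C\delta^7.$$

The deviation bound is therefore $C\sqrt{\sigma_Q}\,(\sqrt x\,\delta^{7/4}+xn^{-1/2})$. Integrating it gives $\operatorname{var}Z_Q\le C\delta^{7/2}\sigma_Q$. Taking $x=(2d+2)\log n$ then gives $|Z_Q-\sqrt{\sigma_Q}|\le C\delta^{5/4}\sqrt{\sigma_Q}$.

Bernstein's inequality, with the same $b$, $v$ and $x$, gives $|U_Q|\le C\delta^{5/4}\sqrt{\mu(Q)\sigma_Q}$. On $Q_0$ we use $v=\rho(Q_0)\le CT^m$. The exceptional probabilities add up to $O(n^{-2})$, and the Borel–Cantelli lemma applies. ∎

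**Lemma 4.** Let $\mathcal H_n=\{H:n^{-3}I\le H\le I\}$. Almost surely, for large $n$ there is a number $\kappa_n\ge0$ such that, uniformly on $\mathcal H_n$,

$$\mathrm{ISE}=\{1+O(\delta)\}R,\qquad\hat R+\kappa_n=\{1+O(\delta)\}R.\tag{14}$$

Outside $\mathcal H_n$, each of $R$, $\hat R$ and ISE is at least a positive constant.

*Proof.* We work on the event of Lemma 3. Let $H\in\mathcal H_n$ and $k=k_H$.

*Step 1: $k$ is nearly constant on cells.* Fix $\xi\in Q$, and put $x=\|H^{1/2}\xi\|$ and $h=\|H\|^{1/2}\le1$. By (12), $\|H^{1/2}\xi'\|$ differs from $x$ by at most $C\delta(x+h)$ for $\xi'\in Q$. For large $n$ the mean value theorem bounds the oscillation of $k$ on $Q$:

$$\operatorname{osc}_Qk\le C\delta(x+h)^2e^{-x^2/3}\le C\delta\min\{k(\xi)^{1/2},\ 1-k(\xi)+\|H\|\}.\tag{15}$$

Let $\Omega$ be the set outside $Q_0$ and all cells. There $\|\xi\|\ge n^2$, so $\int_\Omega k^2d\rho=O(e^{-n/3})$. Let $\tilde k$ equal $k$ on $Q_0$, equal $k_Q=k(\xi_Q)$ on each cell $Q$, and vanish on $\Omega$. By (1), (4) and (15),

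$$\|(k-\tilde k)\varphi\|_\rho^2\le C\delta^2R,\qquad\sum_Q\sigma_Q(\operatorname{osc}_Qk)^2\le C\delta^2V,\qquad\sum_Q\sigma_Qk_Q\le CV.$$

Together with (13), these bounds show that replacing $k$ by $\tilde k$ changes each of $\sqrt B$, $\sqrt V$ and $\sqrt{\mathrm{ISE}}$ by $O(\delta\sqrt R)$.

*Step 2: the ISE.* On a cell,

$$\int_Q|\tilde k\varphi_n-\varphi|^2d\rho=k_Q^2Z_Q^2-2k_Q(1-k_Q)U_Q+(1-k_Q)^2\mu(Q).$$

By (13), this equals $\{1+O(\delta)\}\{k_Q^2\sigma_Q+(1-k_Q)^2\mu(Q)\}$. Both $Z_0^2$ and $\rho(Q_0)/n$ are $O(\delta^2R)$ by (4). So $Q_0$ contributes the same amount to ISE and to $R$, up to $O(\delta R)$. After the replacement, $\Omega$ contributes $\mu(\Omega)$ to both. This proves the first part of (14).

*Step 3: the estimated risk.* Since $\int_Q|\varphi_n|^2d\rho=\mu(Q)+Z_Q^2+2U_Q$, (13) gives

$$(1-\delta)\mu(Q)-4\delta\sigma_Q\le w_Q\le(1+\delta)\mu(Q).\tag{16}$$

Thus $w_Q=(1+\eta_Q)\mu(Q)-\Delta_Q$, with $|\eta_Q|\le\delta$ and $0\le\Delta_Q\le4\delta\sigma_Q$. These numbers do not depend on $H$. Since $0\le1-(1-k_Q)^2\le2k_Q$, Step 1 gives

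$$\sum_Q(1-k_Q)^2\Delta_Q=\sum_Q\Delta_Q+O(\delta V).$$

On $Q_0$, replacing $\varphi_n$ by $\varphi$ again costs $O(\delta R)$. The second part of (14) follows, with $\kappa_n=\mu(\Omega)+\sum_Q\Delta_Q$.

*Step 4: matrices outside $\mathcal H_n$.* If $\|H\|>1$, then by (4) the square roots of $R$, $\hat R$ and ISE are all at least $c-Z_0$.

Otherwise $H\le I$ has an eigenvalue below $n^{-3}$. Then $V\ge c\sqrt n$, which bounds $R$ and $\hat R$ from below. As the kernel is positive, $\int\hat f^2\ge n^{-1}\int\Phi_H^2\ge c\sqrt n$. Since $\|k\varphi_n\|_\rho^2\ge\int\hat f^2-C$, the ISE is also large. ∎

*Proof of Theorem 5.* Since $\inf R\to0$, Lemma 4 shows that for large $n$ the function $R$ has a global minimizer $H^*\in\mathcal H_n$, and that $\inf\mathrm{ISE}\sim R(H^*)$. Theorem 2, applied to $\hat\mu$, gives

$$\hat R(\hat H)\le(m+4)\hat R(H^*)\to0.$$

Hence $\hat H\in\mathcal H_n$ for large $n$. As $\kappa_n\ge0$,

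$$\mathrm{ISE}(\hat H)\sim\hat R(\hat H)+\kappa_n\le(m+4)\{\hat R(H^*)+\kappa_n\}\sim(m+4)\inf\mathrm{ISE}.$$

Now let $f\in\mathcal F_{\nu+2}$. Use the Cauchy–Schwarz inequality on $Q_0$ and (16) elsewhere:

$$\int\|\xi\|^4d|\hat\mu-\mu|\le C(T^2Z_0+T^4Z_0^2)+C\int_{\mathbf R^d\setminus Q_0}\|\xi\|^4d\mu\to0.$$

Theorem 3, (3) and (14) give the remaining assertions. ∎

## Computations

Equation (5) can be solved without a search. Put $\gamma=\max(2,m/2)$. At a current matrix $H$ compute

$$W=\tfrac12V^{1/2}M^{-1/2}\big(M^{1/2}NM^{1/2}\big)^{1/2}M^{-1/2},\qquad H_+=H^{1/2}W^{1/\gamma}H^{1/2}.\tag{17}$$

For $\nu=0$ the first formula is simply $W=(4M/V)^{-1/2}$.

**Theorem 6.** For every admissible $\mu$ and every starting matrix in $\mathcal P$, the iteration (17) converges to the root of (5).

*Proof.* Note that $WMW=VN/4$. Put $G=W^{1/\gamma}$, so that $H_+=H_G$. We use the fact that $(q^r-1)/r$ is nondecreasing in $r>0$ for each $q>0$.

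With $t=\xi^TH\xi$ and $q=\theta^TG\theta$, (2) and Jensen's inequality give

$$\Psi(tq)-\Psi(t)\le\psi(t)\frac{q^2-1}2\le\psi(t)\frac{\theta^TW\theta-1}\gamma.$$

So the integral term of $F$ increases by at most $\gamma^{-1}\operatorname{tr}\{M(W-I)\}$.

Next put $v=|G|^{-1/2}(\omega^TG^{-1}\omega)^\nu$. By Jensen's inequality and the arithmetic–geometric mean inequality,

$$v^{2\gamma/m}\le\big\{|W^{-1}|\,(\omega^TW^{-1}\omega)^{2\nu}\big\}^{1/m}\le\frac{\operatorname{tr}W^{-1}+2\nu\,\omega^TW^{-1}\omega}m.$$

Also $v-1\le\frac m{2\gamma}(v^{2\gamma/m}-1)$. Taking expectations and using (6), we find that $V/2$ increases by at most $\gamma^{-1}\operatorname{tr}\{\frac14VN(W^{-1}-I)\}$. Adding the two bounds gives

$$F(H_+)\le F(H)-\gamma^{-1}\operatorname{tr}\{M(W-I)^2\}.$$

The iterates therefore stay in a compact sublevel set of $F$, and $\operatorname{tr}\{M(W-I)^2\}\to0$. Every limit point has $W=I$, so it is the unique root. ∎

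Theorem 2 supplies a stopping rule. For any $\varepsilon\in(0,1/5]$, the checkable condition (8) with $b=V/4$ holds after finitely many steps. Stopping there increases the bound by only the factor $(1+\varepsilon)/(1-\varepsilon)$.

Remark. The number of cells in Theorem 5 is polynomial in $n$ for fixed $d$, but it is large. For smooth densities a normal pilot suffices. Take $\nu=0$, a pilot matrix $G$ that does not depend on $H$, and $d\mu=|k_G\varphi_n|^2d\rho$. Since $\psi(t)/t=\frac12(\int_0^1-\int_1^2)e^{-st/2}ds$, equation (5) becomes

$$\frac1{2n^2}\sum_{i,j=1}^n\Big(\int_1^2-\int_0^1\Big)D^2\Phi_{sH+2G}(X_i-X_j)\,ds=\frac{H^{-1}}{4n(4\pi)^{d/2}|H|^{1/2}},\tag{18}$$

where $D^2$ denotes the Hessian. For every sample, (18) has one root and (17) converges to it.

If $f\in\mathcal F_2$ and $G=g^2I$ with $g\to0$ and $ng^{d+4}\to\infty$, then

$$E\int\|\xi\|^4|k_G\varphi_n-\varphi|^2d\xi\le Cn^{-1}g^{-d-4}+o(1)\to0.$$

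The conclusions of Theorem 3 then hold in probability. Multiplying (18) by $H$, taking the trace and formally setting $G=H$ gives equation (6) of Horová et al. (2011). The trace-free part provides the remaining $d(d+1)/2-1$ equations.

## Keywords

full bandwidth matrix, balance equation, oracle inequality, geodesic convexity, density derivative
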